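\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\allowdisplaybreaks

\begin{document}

\title{A near-optimal summation inequality and the limits of quadratic functionals for discrete-time delay systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper bounds what better summation inequalities can still gain for discrete-time systems with an interval time-varying delay. An inequality with two free matrices, which estimates the delayed output of a stable linear system, is shown to be within a factor two of every such estimate that has a quadratic storage functional. It yields linear matrix inequalities (LMIs) whose size does not depend on the upper delay bound. If the delayed term has rank one, the LMIs are feasible whenever any quadratic Lyapunov-Krasovskii functional exists after the deviation of that term from its mean is amplified by an absolute constant. For higher rank the same holds if the functional tolerates every complex phase of the amplification. For a stable plant with a weak, non-nilpotent delayed term of any rank, we find to leading order the widest delay interval that a quadratic functional independent of the current delay can certify, and LMIs of fixed size attain it.
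\end{abstract}

\section{Introduction}

A feedback loop closed over a network sees a delay that changes from one sample to the next. Its basic model is
\begin{equation}\label{sys}
x(k+1)=Ax(k)+A_dx(k-h(k)),\qquad h_1\le h(k)\le h_2,
\end{equation}
and the basic question is how wide the interval $[h_1,h_2]$ may be.

Most answers combine a quadratic Lyapunov-Krasovskii functional (LKF) with a summation inequality. Jensen's inequality was followed by Wirtinger-based inequalities \cite{SGF,NPH}, by the refined single and double inequalities of Hien and Trinh \cite{HT}, and by multiple-sum and free-matrix versions \cite{GKNT,ZHJWZ}. The search continues \cite{ETB}. Frequency-domain criteria form a parallel line of work \cite{KL,Kao}. Progress is measured by the delay bound reached on a few examples and by the number of decision variables.

Such comparisons do not show how much is left to gain. For constant delays in continuous time, the Legendre hierarchy becomes exact at an order that depends on the system \cite{BSG}. For \eqref{sys}, the best quadratic LKF can be found by treating the whole history as the state of a switched system \cite{HDI}, but the resulting LMIs grow with $h_2$. To our knowledge, no criterion of size independent of $h_2$ has been proved to lose only a bounded factor against them. The matrix cube theorem \cite{BN} gives a guarantee of this kind for parametric uncertainty.

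This paper gives such guarantees for time-varying delays. Let $N=h_2-h_1+1$.
\begin{enumerate}
\item A summation inequality with two free matrices loses less than a factor two against every quadratic estimate of the delayed output of a stable system, whatever the order and the delay (Theorem~\ref{th:opt}).
\item Let $A_d$ have rank one, as in every single-input loop. An explicit frequency-domain index $\mu$ decides the existence of a quadratic LKF up to a constant. Provided the system with averaged delay is stable, which is necessary, $\mu\le3/16$ is sufficient and $\mu\le36$ is necessary. LMIs of size independent of $h_2$ are within an absolute factor of all quadratic LKFs, including those that depend on $h(k)$. The factor refers to the gain of the time-varying term. For higher rank this gain must be taken complex (Theorem~\ref{th:univ}).
\item Let $A$ be Schur and $A_d=\varepsilon A_1$, with $A_1$ of any rank and not nilpotent. As $\varepsilon\to0$, quadratic LKFs that do not depend on $h(k)$ reach
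\[
N\sim\frac{1}{\varepsilon^2\,\rho\big((I-A\otimes A)^{-1}(A_1\otimes A_1)\big)}
\]
and no further, and LMIs of fixed size attain this value (Corollary~\ref{cor:weak}). Functionals built as in \cite{HT} stop at $N=O(1/\varepsilon)$, whatever summation inequality is applied to them (Proposition~\ref{pr:poly}).
\end{enumerate}
These are statements about what quadratic functionals can prove. The system itself may tolerate wider intervals.

Section II collects the tools. Section III gives the inequality and proves its near-optimality. Section IV contains the stability conditions, the comparison with all quadratic LKFs, and two examples.

\section{Preliminaries}

\textbf{Notations:} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\rho$ for the spectral radius. A matrix is Schur if $\rho<1$. For real symmetric $P$, we put $P[x]=x^*Px$, where $x$ may be complex. The forward difference is $\Delta$. The unit circle is $\T$, and $\int$ is the mean value over $\T$. For a function $\Phi$ on $\T$, $\|\Phi\|_\infty=\sup\|\Phi(z)\|$, and $\|\Phi\|_2^2=\int|\Phi|^2$ in the scalar case. A \emph{scaling} is a real invertible $r\times r$ matrix $\Theta$, and $\Phi_\Theta=\Theta^{-1}\Phi\Theta$.

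Two classical results will be used.

\begin{lemma}[Fej\'er--Riesz \cite{DR}]\label{lm:FR}
Let $\Psi(z)=\sum_{|j|<M}\Psi_jz^j$ have real $r\times r$ coefficients and be positive definite on $\T$. Then $\Psi=\psi\psi^*$ on $\T$, where $\psi(z)=\sum_{j=0}^{M-1}\psi_jz^{-j}$ has real $r\times r$ coefficients, $\psi_0$ is invertible, and $\det\psi(z)\ne0$ for $|z|\ge1$.
\end{lemma}

\begin{lemma}[Bounded real lemma \cite{Ran}]\label{lm:BR}
If $F$ is Schur and $\|J(zI-F)^{-1}G\|_\infty<1$, there is $V>0$ such that $V[Fs+Gw]-V[s]+|Js|^2<|w|^2$ for all $(s,w)\ne0$.
\end{lemma}

For a bounded $r\times r$ function $\Phi$ on $\T$ and an integer $M\ge1$, define
\[
\|\Phi\|_{[M]}^2=M\,\inf\Big\|\int\Psi\Big\|,
\]
where $\Psi$ runs over the matrix trigonometric polynomials of degree less than $M$ with $\Phi\Phi^*\le\Psi$ on $\T$. For a scalar function $\lambda$ and a matrix function $\Xi$,
\begin{equation}\label{props}
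\begin{gathered}
\|\Phi_1+\Phi_2\|_{[M]}\le\|\Phi_1\|_{[M]}+\|\Phi_2\|_{[M]},\\
\|\lambda\Phi\Xi\|_{[M]}\le\|\lambda\|_\infty\|\Phi\|_{[M]}\|\Xi\|_\infty,\qquad
\|\Phi\|_\infty\le\|\Phi\|_{[M]}.
\end{gathered}
\end{equation}
For the first bound use the majorant $(1+t)\Psi_1+(1+t^{-1})\Psi_2$ and optimize over $t>0$. The second is immediate. The third holds because $M\int\Psi$ is the sum of the values of $\Psi$ at any $M$ equally spaced points.

\begin{remark}\label{rm:bins}
For scalar $\Phi$ this norm can be read from a Bode plot. Cut $\T$ into $M$ equal arcs, and let $\Sigma$ be the sum of the suprema of $|\Phi|^2$ over the arcs. Then
\[
\frac{\Sigma}{1+2\pi}\le\|\Phi\|_{[M]}^2\le\frac{\pi^2}{4}\Sigma .
\]
For the upper bound, centre on each arc a multiple of the Fej\'er kernel $|M^{-1}\sum_{j=0}^{M-1}z^j|^2$, which has mean $1/M$ and is at least $4/\pi^2$ on the arc. For the lower bound, estimate $\Psi$ on each arc by its average plus its variation, and use Bernstein's inequality $\int|\Psi'|\le M\int\Psi$. Both devices are familiar from the large sieve \cite{Mon}.
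\end{remark}

\section{A near-optimal summation inequality}

In this section $H\ge1$, $N=H+1$, and the sequences are generated by a real linear system
\begin{equation}\label{aux}
s(k+1)=Fs(k)+Gw(k),\qquad e(k)=Js(k),
\end{equation}
with $w,e\in\R^r$ and transfer function $\Phi(z)=J(zI-F)^{-1}G$. The aim is to bound $e(k-\tau)$ for all $0\le\tau\le H$ at once.

\begin{lemma}\label{lm:sum}
Let $\theta>0$ and $X>0$. Suppose that symmetric matrices $P,S$ satisfy
\begin{equation}\label{lmi}
P>0,\quad S\ge J^TXJ,\quad
\begin{bmatrix}F^T\\G^T\end{bmatrix}(P+jS)\begin{bmatrix}F&G\end{bmatrix}
<\begin{bmatrix}P+(j-1)S&0\\0&\theta X\end{bmatrix},\quad j\in\{0,H\}.
\end{equation}
Then there are $\epsilon>0$ and nonnegative quadratic forms $U(k),W(k)$ in $s(k-H),w(k-H),\dots,w(k-1)$ such that, along \eqref{aux},
\begin{equation}\label{sumineq}
\max_{0\le\tau\le H}X[e(k-\tau)]\le U(k),\qquad
\Delta W(k)=\theta X[w(k)]-U(k)-\epsilon|s(k)|^2 .
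\end{equation}
In particular, $\sum_k\max_\tau X[e(k-\tau)]\le\theta\sum_kX[w(k)]$ for trajectories starting from rest.
\end{lemma}

\begin{proof}
Put $R(k)=\theta X[w(k)]-S[s(k)]-\epsilon|s(k)|^2-\Delta P[s(k)]$. For small $\epsilon$, the cases $j=0$ and $j=H$ of \eqref{lmi} give $R(k)\ge0$ and $R(k)\ge H\Delta S[s(k)]$. Hence
\[
X[e(k-\tau)]\le S[s(k-\tau)]\le U(k):=S[s(k-H)]+\frac1H\sum_{i=k-H}^{k-1}R(i).
\]
The identity in \eqref{sumineq} holds for
\[
W(k)=P[s(k)]+\sum_{i=k-H}^{k-1}S[s(i)]+\frac1H\sum_{j=1}^H\sum_{i=k-j}^{k-1}R(i).\qedhere
\]
\end{proof}

\begin{remark}
The ingredients of Lemma~\ref{lm:sum} are known. Telescoping a quadratic form along the delay interval is the zero-equality technique used in \cite{Kwon}, and $P+jS$ resembles a clock-dependent Lyapunov matrix \cite{Bri}. The new point is that no quadratic construction, however large, does much better.
\end{remark}

The next lemma turns a factorization into a majorant.

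\begin{lemma}\label{lm:maj}
Let $h$ range over $N$ consecutive integers. Suppose that $(z^{-h}-\lambda(z))\Phi(z)=b_h^Tv(z)$ on $\T$, where $\lambda$ is scalar, $|\lambda|\le1$, and the constant real matrices $b_h$ satisfy $\|b_h\|\le t_h$ for positive numbers $t_h$ of mean one. Then $\|(1-|\lambda|)\Phi\|_{[N]}\le\|v\|_\infty$.
\end{lemma}

\begin{proof}
Let $c_h=t_h^{-1}/\sum_it_i^{-1}$ and $u(z)=\sum_hc_hz^hb_h^T$. Since $\sum_it_i^{-1}\ge N$, we have $c_h\|b_h\|\le1/N$, so $\|\int uu^*\|\le1/N$. Moreover $uv=(1-\lambda\sum_hc_hz^h)\Phi$, and the scalar factor has modulus at least $1-|\lambda|$. Thus $\|v\|_\infty^2uu^*$, which has degree less than $N$, majorizes $(1-|\lambda|)^2\Phi\Phi^*$.
\end{proof}

\begin{theorem}\label{th:opt}
Let $F$ be Schur, $\theta>0$ and $X=(\Theta\Theta^T)^{-1}$.
\begin{enumerate}
\item[(i)] Suppose that, for some $m\ge H$, a quadratic form $W(k)$ in $s(k-m),w(k-m),\dots,w(k-1)$ satisfies
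\begin{equation}\label{any}
\Delta W(k)+X[e(k-\tau)]\le\theta X[w(k)],\qquad0\le\tau\le H,
\end{equation}
along all trajectories of \eqref{aux}. Then $\|\Phi_\Theta\|_{[N]}^2\le\theta$.
\item[(ii)] If $(1+H/M)\|\Phi_\Theta\|_{[M]}^2<\theta$ for some $M\ge1$, then \eqref{lmi} is feasible.
\end{enumerate}
In particular, \eqref{any} implies that \eqref{lmi} is feasible with $2\theta$ in place of $\theta$.
\end{theorem}

\begin{proof}
Replacing $(G,J)$ by $(G\Theta,\Theta^{-1}J)$, we may assume $X=\Theta=I$.

(i) The expression $\theta|w(k)|^2-\Delta W(k)$ is a quadratic form $U[\eta]$ in the free vector $\eta=(s(k-m),w(k-m),\dots,w(k))$. It dominates each $|e(k-\tau)|^2$, so $e(k-\tau)=b_\tau^TU^{1/2}\eta$ with $\|b_\tau\|\le1$. On the trajectory $w(k)=z^kc$, $s(k)=z^k(zI-F)^{-1}Gc$, with $z\in\T$, we have $\Delta W=0$. At $k=0$ write $U^{1/2}\eta=v(z)c$. Then $|v(z)c|^2=\theta|c|^2$ and $z^{-\tau}\Phi=b_\tau^Tv$. Apply Lemma~\ref{lm:maj} with $\lambda=0$.

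(ii) Choose $\Psi>\Phi\Phi^*$ of degree less than $M$ such that $c=\|\int\Psi\|$ satisfies $(H+M)c<\theta$. Averaging $\Psi(z)$ with $\overline{\Psi(\bar z)}$ makes its coefficients real. Factor $\Psi=\psi\psi^*$ by Lemma~\ref{lm:FR}. Enlarge the state to $\eta=(s,u_1,\dots,u_{M-1})$, with
\[
u_0=\psi_0^{-1}\Big(Js-\sum_{i\ge1}\psi_iu_i\Big),\qquad s^+=Fs+Gw,\qquad u_i^+=u_{i-1}.
\]
The enlarged system is stable. Its transfer function from $w$ to $u_0$ is $\psi^{-1}\Phi$, which has norm less than one. By Lemma~\ref{lm:BR} there are $V>0$ and $\epsilon>0$ with
\[
V[\eta^+]\le V[\eta]-|u_0|^2+\varphi,\qquad\varphi:=|w|^2-\epsilon(|s|^2+|w|^2).
\]
For $0\le j\le M$ let $V_j[\eta]=V[\eta]-|u_0|^2+\sum_{0\le i<j}|u_i|^2$. These forms increase with $j$, and
\[
V_0[\eta]\ge\epsilon|s|^2,\qquad V_j[\eta^+]\le V_{j-1}[\eta]+\varphi\quad(j\ge1),\qquad V_M[\eta]\ge V_0[\eta]+|Js|^2/c .
\]
The first inequality is obtained with $w=0$. The last follows from $Js=\sum_{i\ge0}\psi_iu_i$ and $\sum_i\psi_i\psi_i^T=\int\Psi$.

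We now remove the extra states. Let $P_j[s]$ be the minimum of $V_j[\eta]$ over $u_1,\dots,u_{M-1}$. Since $s^+$ and $\varphi$ do not involve these variables, the inequalities survive:
\[
0<P_0\le\dots\le P_M,\qquad P_j[s^+]\le P_{j-1}[s]+\varphi,\qquad P_M\ge P_0+J^TJ/c .
\]
By monotonicity, $P_i[s^+]-P_i[s]\le\varphi$ for $i=0$ and for $i=M$. Summing the middle inequality over $j$ gives, with $\hat P=P_1+\dots+P_M$,
\[
\hat P[s^+]-\hat P[s]+(P_M-P_0)[s]\le M\varphi .
\]
Add $H$ times the inequality for $P_0$, or for $P_M$, and multiply by $c$. The results are the cases $j=0$ and $j=H$ of \eqref{lmi} for
\[
P=c(\hat P+HP_0),\qquad S=c(P_M-P_0).
\]
The final assertion follows from (i) and (ii) with $M=N$.
\end{proof}

\begin{remark}\label{rm:old}
For $M=1$ the hypothesis of (ii) reads $N\|\Phi_\Theta\|_\infty^2<\theta$. This corresponds to bounding a maximum by a sum, as is done for example in \cite{GC}. The LMIs \eqref{lmi} contain the tests for all $M$, although their size does not depend on $M$ or $H$.
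\end{remark}

\section{Stability of discrete-time systems with time-varying delay}

\subsection{Stability conditions}

Consider \eqref{sys} with $x\in\R^n$ and integers $1\le h_1<h_2$. Put $H=h_2-h_1$ and $N=H+1$. Factor $A_d=BC$ with $B\in\R^{n\times r}$ and $r=\operatorname{rank}A_d\ge1$, and let $y=Cx$.

Fix any $m\ge h_2$. After $m$ steps, the history $\xi(k)=(x(k),\dots,x(k-m))$ lies in the subspace $\mathcal X$ on which every $x(i+1)-Ax(i)$ belongs to the range of $B$. A \emph{quadratic LKF} is a family of nonnegative real quadratic forms $V_h$ on $\mathcal X$, $h_1\le h\le h_2$, such that for some $\epsilon>0$
\[
V_{h(k+1)}[\xi(k+1)]-V_{h(k)}[\xi(k)]\le-\epsilon|x(k)|^2
\]
for all $\xi(k)\in\mathcal X$ and all admissible $h(k),h(k+1)$. It is \emph{common} if $V_h$ does not depend on $h$, as in \cite{HT}. Adding a small multiple of $\sum_{j=1}^m(m+1-j)|x(k-j)|^2$ makes the difference negative definite and the forms positive definite. A quadratic LKF therefore proves exponential stability for all admissible delays.

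We use \eqref{lmi} in two ways, with $P$, $S$ and $X>0$ as decision variables.

\emph{Criterion (a).} Take $(F,G,J)=(A,B,C)$ and $\theta=1$.

\emph{Criterion (b).} Take $\theta=1/9$ and $\alpha=2/N$. Let $(F,G,J)$ describe the system with state $s(k)=(x(k),y(k-1),\dots,y(k-h_1),q(k))$ given by
\[
x(k+1)=Ax(k)+B(q(k)+w(k)),\quad q(k+1)=q(k)+\alpha e(k),\quad e(k)=y(k-h_1)-q(k).
\]

The number of decision variables is $\nu(\nu+1)+r(r+1)/2$, where $\nu=n$ in (a) and $\nu=n+r(h_1+1)$ in (b). Neither depends on $h_2$.

\begin{theorem}\label{th:suff}
If criterion (a) or (b) is feasible, then \eqref{sys} has a common quadratic LKF.
\end{theorem}

\begin{proof}
Let $\tau=h(k)-h_1$, and take $U,W$ from Lemma~\ref{lm:sum}. In case (a), \eqref{sys} is \eqref{aux} with $w(k)=e(k-h_1-\tau)$, so $X[w(k)]\le U(k-h_1)$. Hence $V=W(k)+\sum_{i=k-h_1}^{k-1}U(i)$ satisfies $\Delta V\le-\epsilon|x(k)|^2$. Since $B$ has full column rank, $V$ is a form on $\mathcal X$.

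In case (b), \eqref{sys} corresponds to
\begin{equation}\label{wid}
w(k)=y(k-h(k))-q(k)=e(k-\tau)-\alpha\sum_{j=1}^\tau e(k-j).
\end{equation}
As $1+\alpha H<3$, we get $X[w(k)]\le9U(k)$ and $\Delta W\le-\epsilon|x(k)|^2$. Here $W$ is a form in $\xi(k)$ and $q(k-H)$. The filter state does not influence $\xi(k+1)$, so minimizing $W$ over $q(k-H)$ preserves this inequality.
\end{proof}

\subsection{Comparison with all quadratic functionals}

To measure conservatism we amplify the time-varying part of \eqref{sys}. Let $\bar y(k)=N^{-1}\sum_{h=h_1}^{h_2}y(k-h)$, and consider
\begin{equation}\label{infl}
x(k+1)=Ax(k)+B\bar y(k)+\delta B\big(y(k-h(k))-\bar y(k)\big).
\end{equation}
For $\delta=1$ this is \eqref{sys}. For $\delta=0$ we call it the \emph{mean system}. Define
\[
\kappa(z)=\frac1N\sum_{h=h_1}^{h_2}z^{-h},\qquad T(z)=C(zI-A-\kappa(z)A_d)^{-1}B,\qquad f(z)=\frac{z-1}{z-1+\alpha},
\]
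and, when the mean system is stable,
\[
\mu=\inf_\Theta\|fT_\Theta\|_{[N]} .
\]

The next lemma shows that every quadratic LKF contains a factorization of the kind needed in Lemma~\ref{lm:maj}.

\begin{lemma}\label{lm:fact}
Let $\cA,\cB$ and finitely many $E_i$ be real matrices, where $\cB$ has full column rank $r$ and $\sum_iE_i=0$. Let $\cD=\{1\}$ or $\cD=\T$. Suppose that $P_i>0$ and
\[
P_j[(\cA+\delta\cB E_i)\xi]<P_i[\xi]\qquad\text{for all }i,j,\ \delta\in\cD,\ \xi\ne0 .
\]
Assume that the $P_i$ are equal, and put $K=2$, or that $E_i\cB=0$ for all $i$, and put $K=6$. Then $\cA$ is Schur, and there are a scaling $\Theta$, real matrices $b_i$ and a function $v$ on $\T$ with
\begin{equation}\label{fact}
\Theta^{-1}E_i(zI-\cA)^{-1}\cB\,\Theta=b_i^Tv(z),\qquad\|v\|_\infty\le K .
\end{equation}
They have the following properties.
\begin{enumerate}
\item[(i)] If $r=1$ or $\cD=\T$, then $\|b_i\|\le t_i$ for positive numbers $t_i$ of mean one.
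\item[(ii)] In the case $K=2$, there is a real orthogonal projection $\Pi$ of rank at most $r$ such that $\|(I-\Pi)v\|_\infty\le1$ and the mean of the matrices $b_i^T(I-\Pi)b_i$ is at most $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $P_i=P$. By convexity $P-\cA^TP\cA>0$, so $\cA$ is Schur. After a scaling and a change of state coordinates, $\cB^TP\cB=I$ and $P-\cA^TP\cA=I$. With $g=\cA^TP\cB$ the hypothesis reads $|(\delta E_i+g^T)\xi|^2<(I+gg^T)[\xi]$, that is,
\begin{equation}\label{ball}
(\delta E_i+g^T)(I+gg^T)^{-1}(\delta E_i+g^T)^*<I .
\end{equation}
Put
\[
\Theta=(I+g^Tg)^{-1/2},\quad\hat g=g\Theta,\quad b_i^T=\Theta^{-1}E_i,\quad Z_i=b_i^T\hat g,\quad D_i=b_i^T(I-\hat g\hat g^T)b_i .
\]
Then $\|\hat g\|<1$, $(I+gg^T)^{-1}=I-\hat g\hat g^T$ and $(I+gg^T)^{-1}g=g\Theta^2$. Expanding \eqref{ball} gives
\begin{equation}\label{focus}
D_i+\delta Z_i+\bar\delta Z_i^T<I,\qquad\text{where }D_i\ge0,\quad b_i^Tb_i=D_i+Z_iZ_i^T,\quad\sum_iZ_i=0 .
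\end{equation}

If $r=1$, then $Z_i<1/2$ and $|b_i|^2<(1-Z_i)^2$, so (i) holds with $t_i=1-Z_i$. If $\cD=\T$, then $I-D_i>0$, and $(I-D_i)^{-1/2}Z_i(I-D_i)^{-1/2}$ has numerical radius at most $1/2$, hence norm at most one. Since $I-D_i\le I$, this gives $Z_iZ_i^T\le I-D_i$. So (i) holds with $t_i=1$.

Let $v=(zI-\cA)^{-1}\cB\Theta$. For a unit vector $c$ put $p=\Theta c$ and $\zeta=vc$. Then $|p|^2+|gp|^2=1$ and $z\zeta=\cA\zeta+\cB p$. Evaluating the form $P$ on both sides of the last equation gives
\begin{equation}\label{energy}
P[\zeta]-P[\cA\zeta]=|p|^2+2\operatorname{Re}\,(\cB p)^*P\cA\zeta .
\end{equation}
In our coordinates this says $|\zeta-gp|=1$. Thus $v-\hat g$ is an isometry, and $\|v\|_\infty\le2$. Let $\Pi$ project onto the range of $g$. Then $(I-\Pi)v=(I-\Pi)(v-\hat g)$ and $b_i^T(I-\Pi)b_i\le D_i$. Averaging \eqref{focus} over $i$ proves (ii).

Now let $E_i\cB=0$, and let $P$ be the mean of the $P_i$. Averaging the hypothesis over $i$ gives $P_j[\cA\xi]<P[\xi]$. Averaging it over $j$ gives $P[(\cA+\delta\cB E_i)\xi]<P_i[\xi]$. Therefore
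\[
Q:=P-\cA^TP\cA>0,\qquad P[(\cA^2+\delta\cB E_i\cA)\xi]<P[\xi].
\]
Apply the first two paragraphs with $(\cA^2,E_i\cA)$ in place of $(\cA,E_i)$. This proves (i), and now $Q+\cA^TQ\cA=I$ and $g^T=\cB^TP\cA^2$. Because $E_i\cB=0$, the identity in \eqref{fact} holds with $v=\bar z(zI-\cA)^{-1}\cB\Theta$.

To bound $v$, let $\zeta=(zI-\cA)^{-1}\cB p$ with $p$ as before. Inserting $\cA\zeta=\bar z(\cA^2\zeta+\cA\cB p)$ on the right of \eqref{energy} gives $Q[\zeta]\le3|p|^2+2|gp||\zeta|$. Also $Q[\cA\zeta]=Q[z\zeta-\cB p]\le2Q[\zeta]+2|p|^2$. Hence
\[
|\zeta|^2\le11|p|^2+6|gp||\zeta|\le11|p|^2+18|gp|^2+\tfrac12|\zeta|^2,
\]
so $|\zeta|\le6$.
\end{proof}

\begin{theorem}\label{th:univ}
Let $\cD=\{1\}$ if $r=1$, and $\cD=\T$ if $r\ge2$. Put $K=2$ if the LKF in the hypothesis is common, and $K=6$ otherwise.
\begin{enumerate}
\item[(i)] If one quadratic LKF serves for \eqref{infl} for all $\delta\in\gamma\cD$, where $\gamma>0$, then the mean system is stable and $\mu\le6K/\gamma$.
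\item[(ii)] If the mean system is stable and $\mu\le3/16$, then criterion (b) is feasible. In particular, it is feasible whenever the hypothesis of (i) holds with $\gamma\ge32K$.
\item[(iii)] If one quadratic LKF serves for $x(k+1)=Ax(k)+\delta A_dx(k-h(k))$ for all $\delta\in\pm\gamma\cD$, where $\gamma\ge\sqrt2K$, then criterion (a) is feasible.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) On $\mathcal X$, let $\cA$ describe the mean system, let $\cB p=(Bp,0,\dots,0)$, and let $E_h\xi(k)=\gamma(y(k-h)-\bar y(k))$. Then $\sum_hE_h=0$, and $E_h\cB=0$ because $h_1\ge1$. By Lemma~\ref{lm:fact}, the mean system is stable and
\begin{equation}\label{fT}
\gamma(z^{-h}-\kappa)T_\Theta=b_h^Tv,
\end{equation}
with $\|b_h\|\le t_h$. Lemma~\ref{lm:maj}, and averaging the norms in \eqref{fT}, give
\begin{equation}\label{two}
\|(1-|\kappa|)T_\Theta\|_{[N]}\le\frac K\gamma,\qquad\|dT_\Theta\|_\infty\le\frac K\gamma,\qquad d(z):=\frac1N\sum_h|z^{-h}-\kappa(z)| .
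\end{equation}

We claim that $|f|\le4d$. By symmetry let $z=e^{2i\omega}$ with $0\le\omega\le\pi/2$, and put $\sigma=N\sin\omega$. From $|z-1+\alpha|\ge\alpha$ we get $|f|\le\min\{\sigma,2\}$. If $\sigma\ge2$, then $|\kappa|\le1/\sigma$ and $d\ge1-|\kappa|\ge1/2$. If $\sigma<2$, then $\omega<\pi/N$. Compare each delay with its cyclic shift by $l=\lfloor N/2\rfloor$ within the interval. The triangle inequality gives
\[
d\ge\frac{(N-l)\sin(l\omega)+l\sin((N-l)\omega)}{N}.
\]
The right side is concave on $[0,\pi/N]$, vanishes at $0$, and equals $\sin(l\pi/N)\ge\sqrt3/2$ at $\pi/N$. So $d\ge\sqrt3N\omega/(2\pi)\ge\sigma/4$, which proves the claim.

Write $fT_\Theta=f(1-|\kappa|)T_\Theta+|\kappa|fT_\Theta$. By \eqref{props} and \eqref{two}, the first term has norm at most $2K/\gamma$. The second has the majorant $(4K/\gamma)^2|\kappa|^2I$, which has degree less than $N$, and $N\int|\kappa|^2=1$. Thus $\mu\le6K/\gamma$.

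(ii) Since $3/16<1/(1+3\sqrt2)$, there is a scaling with $\mu':=\|fT_\Theta\|_{[N]}<1/(1+3\sqrt2)$. In criterion (b), the transfer function from $y$ to $q$ is $\kappa_1=z^{-h_1}(1-f)$. Averaging \eqref{wid} over $\tau$ gives
\[
\kappa-\kappa_1=\chi f,\qquad\chi(z)=\frac{z^{-h_1}}{N}\Big(1+\sum_{j=1}^H\big(1-\alpha(N-j)\big)z^{-j}\Big),\qquad\|\chi\|_\infty\le1 .
\]
By \eqref{props} and the maximum principle, $\|\chi fT_\Theta\|\le\mu'<1$ for $|z|\ge1$. An eigenvalue of $F$ with $|z|\ge1$ would be a zero of
\[
\det(zI-A-\kappa_1A_d)=\det(zI-A-\kappa A_d)\det(I+\chi fT),
\]
so $F$ is Schur. The transfer function from $w$ to $e$ is $\Phi=z^{-h_1}fT(I+\chi fT)^{-1}$. Hence $\|\Phi_\Theta\|_{[N]}\le\mu'/(1-\mu')<1/(3\sqrt2)$, and Theorem~\ref{th:opt}(ii) applies with $M=N$ and $\theta=1/9$.

(iii) Apply Lemma~\ref{lm:fact} with $\cA$ describing $x(k+1)=Ax(k)$ and $E_{h,\pm}\xi(k)=\pm\gamma y(k-h)$. Then $A$ is Schur. Put $L=C(zI-A)^{-1}B$, $b_h=(b_{h,+}-b_{h,-})/2$ and $t_h=(t_{h,+}+t_{h,-})/2$. Then $\gamma z^{-h}L_\Theta=b_h^Tv$, so $\|L_\Theta\|_{[N]}^2\le K^2/\gamma^2\le1/2$ by Lemma~\ref{lm:maj}. Theorem~\ref{th:opt}(ii) applies with $M=N$ and $\theta=1$.
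\end{proof}

\begin{remark}
Let $r=1$ and take $\gamma=1$, so that \eqref{infl} is the original system. A quadratic LKF requires a stable mean system and $\mu\le36$, and a common one requires $\mu\le12$. Conversely, a stable mean system and $\mu\le3/16$ suffice. By Remark~\ref{rm:bins}, $\mu$ is comparable to the root of the sum of squares of the $N$ local peaks of $|fT|$. The test of \cite{KL} uses only the highest peak of a weighted closed-loop response. Our constants have not been optimized. Criterion (b) was chosen for its guarantee, and we do not claim that it beats tuned criteria on particular benchmarks.
\end{remark}

The next bound holds for every rank, needs no complex gains, and has the sharp leading constant.

\begin{theorem}\label{th:ceil}
If \eqref{sys} has a common quadratic LKF, then there are $Y>0$ and a continuous $\eta:\T\to[0,1]$ such that
\[
N\int(1-\eta)^2\,TYT^*\le Y,\qquad N\int\eta\le r^2+1 .
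\]
In particular, if $r=1$, then
\begin{equation}\label{ceil1}
N\|T\|_2^2\le1+4\|T\|_\infty^2 .
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lm:fact} with $\cD=\{1\}$ gives \eqref{fT} with $\gamma=1$, together with the projection $\Pi$. Regarded as sequences in $h$, the entries of $\Pi b_h$ and the constant sequence span a subspace of $\R^N$ of dimension at most $r^2+1$. Let $\Omega$ be the orthogonal projection onto it. With the column $a(z)=(z^h)_{h=h_1}^{h_2}$, put
\[
\eta=a^*\Omega a/N,\qquad(c_h(z))_h=(I-\Omega)a(z)/N .
\]
Since $\int aa^*=I$, we have $N\int\eta\le r^2+1$ and $\int cc^*\le N^{-2}I$. By construction, $\sum_hc_h=0$, $\sum_hc_h\Pi b_h=0$ and $\sum_hc_hz^{-h}=1-\eta$. Multiplying \eqref{fT} by $c_h$ and summing gives
\[
(1-\eta)T_\Theta=u\,(I-\Pi)v,\qquad u:=\sum_hc_hb_h^T(I-\Pi).
\]
By Lemma~\ref{lm:fact}(ii),
\[
\int(1-\eta)^2T_\Theta T_\Theta^*\le\int uu^*\le\frac1{N^2}\sum_hb_h^T(I-\Pi)b_h\le\frac1NI .
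\]
Take $Y=\Theta\Theta^T$. For $r=1$, use $(1-\eta)^2\ge1-2\eta$.
\end{proof}

\begin{corollary}\label{cor:weak}
Let $A$ be Schur, let $A_d=\varepsilon A_1$, and assume that $\varrho:=\rho\big((I-A\otimes A)^{-1}(A_1\otimes A_1)\big)>0$. For every $\beta\in(0,1)$ there is $\varepsilon_0>0$ such that the following hold for $0<\varepsilon<\varepsilon_0$ and all $1\le h_1<h_2$.
\begin{enumerate}
\item[(i)] If $\varepsilon^2\varrho N\le1-\beta$, then criterion (a) is feasible.
\item[(ii)] If $\varepsilon^2\varrho N\ge1+\beta$, then \eqref{sys} has no common quadratic LKF.
\end{enumerate}
\end{corollary}

\begin{proof}
Write $B=\varepsilon B_1$ and $L_1=C(zI-A)^{-1}B_1$. The positive map $\cL(Y)=\int L_1YL_1^*$ has matrix $(C\otimes C)(I-A\otimes A)^{-1}(B_1\otimes B_1)$, so its spectral radius is $\varrho$.

(i) Let $\varrho'=(1+\beta)\varrho$, $Y=\sum_{j\ge0}\cL^j(I)/(\varrho')^j$ and $\Theta=Y^{1/2}$. Then $\cL(Y)<\varrho'Y$, so the continuous function $(L_1)_\Theta(L_1)_\Theta^*$ has mean less than $\varrho'I$. By uniform approximation it has a trigonometric majorant with mean at most $\varrho'I$ and degree less than some $M$ independent of $\varepsilon$. By Theorem~\ref{th:opt}(ii), criterion (a) is feasible when $(H+M)\varepsilon^2\varrho'<1$. This holds for small $\varepsilon$, because $H\varepsilon^2\varrho'\le1-\beta^2$.

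(ii) Suppose that a common quadratic LKF exists. By Theorem~\ref{th:ceil}, the positive map $\cL'(Y)=\varepsilon^{-2}\int(1-\eta)^2TYT^*$ has spectral radius at most $1/(N\varepsilon^2)\le\varrho/(1+\beta)$. But $T/\varepsilon=L_1(I-\varepsilon\kappa L_1)^{-1}$ with $|\kappa|\le1$, and $\int\eta=O(\varepsilon^2)$. Hence $\cL'=\cL+O(\varepsilon)$, uniformly in $h_1$ and $h_2$. For small $\varepsilon$ this contradicts the continuity of the spectral radius.
\end{proof}

The map $Y\mapsto\sum_{j\ge0}A^jA_1Y(A^jA_1)^T$ also has spectral radius $\varrho$, and it dominates its first term. Thus $\varrho\ge\rho(A_1)^2$, and the corollary applies whenever $A_1$ is not nilpotent. In that case the usual functionals miss even the order $\varepsilon^{-2}$.

\begin{proposition}\label{pr:poly}
Let $V_0$ be a nonnegative quadratic form in $x(k)$ and $\ell$ moments $\sum_{i=0}^{h_2}c_{ji}x(k-i)$, $1\le j\le\ell$, with fixed scalar weights. Let
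\[
V=V_0+\sum_{i=1}^{h_1}Q_1[x(k-i)]+\sum_{i=h_1+1}^{h_2}Q_2[x(k-i)]+\sum_{i=1}^{h_2}R_i[\Delta x(k-i)],
\]
where $R_1\ge\dots\ge R_{h_2}\ge0$. Suppose that $\Delta V<0$ for every admissible $h(k)$ and every history in $\R^{n(h_2+1)}$ with $x(k-h(k))\ne0$. If $\rho(A_d)>0$, then
\[
H<(2\ell+2)\big(1+1/\rho(A_d)\big).
\]
\end{proposition}

\begin{proof}
We may assume $t:=\lfloor H/(2\ell+2)\rfloor\ge1$. Place $\ell+1$ tent functions of height one and half-width $t$ side by side in $[h_1,h_2]$. Some nonzero combination $\phi$ of them annihilates all $\ell$ moments. Normalize it so that $\max|\phi|=\phi(h)=1$ for some $h$. Its increments are then at most $1/t$ in modulus.

Take $x(k-i)=\phi(i)p$ with $p\ne0$, and $h(k)=h$. Then $V_0(k)=0$, the $Q$-terms do not change, and $\Delta x(k)=A_dp$. With $R_{h_2+1}=0$,
\[
0>\Delta V\ge R_1[A_dp]-\sum_{i=1}^{h_2}(R_i-R_{i+1})[\Delta x(k-i)]\ge R_1[A_dp]-R_1[p]/t^2 .
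\]
Hence $R_1>0$ and $t\rho(A_d)<1$, which gives the claim.
\end{proof}

The functional of \cite{HT} has this form with $\ell=3$. Adding higher-order moments or multiple sums of differences changes only $\ell$ and the $R_i$.

\subsection{Examples}

\begin{example}
Consider $x(k+1)=ax(k)+bx(k-h(k))$ with $a=0.9$, $b=-0.01$ and any $h_1$. With $C=X=S=1$, criterion (a) asks that $P$ and $P+H$ lie strictly between the roots of $b^2P^2-(1-a^2+b^2)P+1$. This is possible when
\[
H<b^{-2}\sqrt{(1-a^2+b^2)^2-4b^2}=1890.4\ldots
\]
For the upper bound, $L=b/(z-a)$ has $\|L\|_2^2=1/1900$ and $\|L\|_\infty=1/10$, so $\|T\|_\infty\le1/9$. From $L=T-\kappa LT$, $\|\kappa\|_2=N^{-1/2}$ and \eqref{ceil1},
\[
\sqrt{N/1900}\le\sqrt{1+4/81}+1/90,
\]
which gives $N\le2037$. Table~\ref{tb} collects the bounds. No common quadratic LKF can improve on criterion (a) by as much as $8\%$. Since $|a|+|b|<1$, the system is in fact stable for all bounded delays.
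\end{example}

\begin{table}[!ht]
\centering
\caption{Bounds on $H=h_2-h_1$ in Example 1}\label{tb}
\begin{tabular}{ll}\hline
Test $N\|L\|_\infty^2<1$ (Remark~\ref{rm:old}) & reaches $98$\\
Functional of \cite{HT}, any summation inequality (Proposition~\ref{pr:poly}) & at most $807$\\
Criterion (a), three decision variables & reaches $1890$\\
Any common quadratic LKF (Theorem~\ref{th:ceil}) & at most $2036$\\ \hline
\end{tabular}
\end{table}

\begin{example}
The standard benchmark, Example 1 of \cite{HT}, has
\[
A=\begin{bmatrix}0.8&0\\0.05&0.9\end{bmatrix},\qquad A_d=\begin{bmatrix}-0.1&0\\-0.2&-0.1\end{bmatrix}.
\]
The leading-order formula of Corollary~\ref{cor:weak} gives $N=19$. The coupling is not weak, so this value is only indicative. It is close to the best earlier results tabulated in \cite{HT} for $h_1\le2$, which correspond to $N=20$ and $N=21$.

The arXiv version of \cite{HT} reports larger values for its own criterion, among them $h_2=34$ for $h_1=15$. No common quadratic LKF can give this entry. Such an LKF would restrict to the invariant subspace $x_1=0$, on which $x_2(k+1)=0.9x_2(k)-0.1x_2(k-h(k))$. Apply Lemma~\ref{lm:fact} to the two delays $15$ and $34$, centred at the average of their matrices. The two $Z_i$ in \eqref{focus} are opposite, so $|b_i|\le1-|Z_i|$ and $|b_i^Tv|\le|Z_i|+|b_i|\le1$. With $p_h(z)=z-0.9+0.1z^{-h}$, this is the classical circle condition $|p_{15}-p_{34}|\le|p_{15}+p_{34}|$, or $\operatorname{Re}(p_{15}\bar p_{34})\ge0$. At $z=e^{0.09i}$, however,
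\[
p_{15}\approx0.1179-0.0077i,\qquad p_{34}\approx-0.0037+0.0817i,
\]
and the real part is negative.
\end{example}

\section{Conclusion}

A summation inequality with two free matrices is within a factor two of every quadratic estimate of the delayed output of a stable system. For a delayed term of rank one, it leads to a frequency-domain test and to LMIs of size independent of $h_2$ that match all quadratic LKFs up to an absolute gain factor. For a stable plant with weak non-nilpotent coupling of any rank, it attains the exact leading-order limit of common quadratic LKFs. Whether a uniform guarantee holds with real gains for delayed terms of higher rank remains open.

\end{document}
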